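# Covariate-adaptive randomization with a vanishing within-stratum weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pocock and Simon's minimization balances the margins of the covariates but lets the within-stratum imbalances grow like $\sqrt n$. The design of Hu and Hu [*Ann. Statist.* **40** (2012) 1794–1815] adds a within-stratum term with weight $w_s$, and every fixed $w_s>0$ keeps all imbalances bounded in probability. We ask how small this weight can be. As $w_s\downarrow0$, the design converges to a procedure that follows minimization and consults the stratum only to break ties. We prove that this infinitesimal weight already bounds all imbalances in two cases: for $2\times2$ strata with no overall weight and any biasing probability, and for arbitrary strata with commensurable weights and a sufficiently weak coin. In general, however, a small weight can be much worse than none. For every biasing probability there is a covariate distribution under which every within-stratum imbalance has order $\min(n,1/w_s)$, the largest order possible. In the limit design, the allocation proportions within strata then converge to random values different from $1/2$, and the difference in means can be inconsistent.

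*Key words and phrases.* Biased coin, clinical trial, Markov chain, minimization, tie-breaking, within-stratum balance.

## 1. Introduction

A clinical trial with several discrete covariates can be balanced as a whole, on the margins of each covariate, and within the strata formed by crossing the covariates. The minimization method of Taves (1974) and Pocock and Simon (1975) attends to the margins. Balance within strata also matters when the covariates interact or when subgroups are to be analyzed.

Hu and Hu (2012) combined the three aims by applying Efron's (1971) biased coin to a weighted sum of squared imbalances. They proved positive recurrence under restrictions on the weights, and conjectured that a positive within-stratum weight $w_s$ is essential. Hu and Zhang (2020) removed the restrictions and confirmed the conjecture. With two or more covariates and no empty strata, the within-stratum imbalances are $O_p(1)$ if $w_s>0$ and of order $\sqrt n$ if $w_s=0$. They therefore advised always choosing $w_s>0$. The theory has been extended to several arms [Hu, Ye and Zhang (2023)] and to general features [Ma et al. (2024)]. Other recent work concerns imbalances that a design leaves uncontrolled. These may have inflated variance [Zhao et al. (2024)] and, under unequal allocation, may grow linearly [Liu, Hu and Ma (2025)]. Fang and Ma (2026) and Tao and Zhang (2026) propose remedies.

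These results treat the weights as fixed. An investigator who cares mainly about the margins will want $w_s$ as small as possible, and the dichotomy between $w_s=0$ and $w_s>0$ does not say what a small weight achieves. To our knowledge this question has not been studied.

Because Efron's coin is discontinuous, an arbitrarily small $w_s$ acts with full force whenever minimization is tied. The limit $w_s\downarrow0$ is thus a design in its own right. It resembles the hierarchical schemes of Signorini et al. (1993) and Heritier, Gebski and Pillai (2005), with the stratum given the lowest priority. It never overrules minimization, and each of its interventions favors balance in the current stratum. One would expect it to be at least as good as breaking ties at random. We show that it is much better in two general situations, reducing $\sqrt n$ to $O_p(1)$, but that it can also increase $\sqrt n$ to order $n$.

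The difficulty is that an intervention at a tie disturbs the margins, and the later assignments that repair the margins change the strata again. The quadratic test functions of the earlier papers do not determine the sign of this combined effect.

Section 2 defines the procedure and Section 3 states the results. Section 4 describes the example with linear growth, and Section 5 concludes. All proofs are in Section 6.

## 2. The tie-breaking procedure

Consider two treatments and $I$ discrete covariates. The patients' strata $Z_1,Z_2,\ldots$ are independent and identically distributed. We discard strata of probability zero, index the remaining $m$ strata by $r$, and write $p_r>0$ for their probabilities. Let $D_n(r)$ be the number of patients on treatment 1 minus the number on treatment 2 in stratum $r$ after $n$ assignments. Put $\mathbf D_n=(D_n(r))_r$, with $\mathbf D_0=0$.

Fix an overall weight $w_o\ge0$ and marginal weights $w_{m,i}\ge0$, not all zero. Only ratios of weights matter, so we do not normalize them. Define the $m\times m$ matrix
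$$U_{r\ell}=w_o+\sum_{i=1}^I w_{m,i}\,1\{r\text{ and }\ell\text{ have the same level of covariate }i\}.$$
Then $\|\mathbf D_n\|_U^2:=\mathbf D_n^\top U\mathbf D_n$ is the weighted sum of the squared overall and marginal imbalances. The null space $\mathcal N$ of $U$ consists of the patterns of imbalance that minimization cannot see.

Let $p\in(1/2,1)$ be the biasing probability and put $\beta=2p-1$. By equation (3.1) of Hu and Hu (2012), their design is the following.

1. Observe the stratum $r$ of the $n$th patient, and put $x=\mathbf D_{n-1}$ and $y=Ux$.
2. Compute $s_r=\operatorname{sgn}(y_r+w_sx_r)$, where $\operatorname{sgn}0=0$.
3. Assign treatment 1 with probability $(1-\beta s_r)/2$.

We call the case $w_s=0$ *minimization*, and we say that stratum $r$ is *tied* if $y_r=0$. As $w_s\downarrow0$, step 2 becomes
$$s_r=\begin{cases}\operatorname{sgn}y_r,&y_r\ne0,\\ \operatorname{sgn}x_r,&y_r=0.\end{cases}\tag{2.1}$$
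We call this the *tie-breaking procedure* and denote it by $w_s=0+$.

**Remark 2.1.** If $w_o$ and the $w_{m,i}$ are integers, then so is $y_r$. The design with weight $w_s>0$ then follows (2.1) exactly as long as $\max_r|x_r|<1/w_s$.

**Example 1.** Take two binary covariates with $w_o=0$ and $w_{m,1}=w_{m,2}=1$. Suppose the imbalances in the strata $(1,1),(1,2),(2,1),(2,2)$ are $3,-2,-4,3$, so that $y=(0,2,-2,0)$. For a patient in $(1,1)$, minimization tosses a fair coin, whereas (2.1) favors treatment 2. For a patient in $(1,2)$, both favor treatment 2, although this worsens that patient's stratum.

## 3. Theoretical properties

We begin with $2\times2$ strata. Throughout, $|\cdot|$ is the Euclidean norm.

**Theorem 3.1.** *Consider two binary covariates with $w_o=0$ and $w_{m,1},w_{m,2}>0$. For any four positive stratum probabilities and any $p\in(1/2,1)$, there are $a,C>0$ such that*
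$$E\exp(a|\mathbf D_n|)\le C\qquad\text{for all }n,\text{ for all }w_s>0\text{ and for }w_s=0+.$$
*In particular, the tie-breaking procedure is positive recurrent.*

The next theorem allows any number of covariates and levels.

**Theorem 3.2.** *Fix any covariate distribution and any integer weights $w_o,w_{m,1},\ldots,w_{m,I}$. There is $p^*>1/2$ such that, for each $p\in(1/2,p^*)$, the tie-breaking procedure is a positive recurrent Markov chain on $\mathbb Z^m$, and $\sup_nE\exp(a|\mathbf D_n|)<\infty$ for some $a>0$.*

**Remark 3.1.** By scaling, the theorem covers all weights with rational ratios. By Remark 2.1 and a union bound, the design with weight $w_s$ can be coupled to agree with the tie-breaking procedure on the first $n$ patients, except with probability $Cne^{-a/w_s}$. Its imbalances are therefore $O_p(1)$ as $w_s\downarrow0$, uniformly over $n\le e^{a/(2w_s)}$.

Without further assumptions we have the following bound.

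**Theorem 3.3.** *For any covariate distribution, any $w_o,w_{m,i}$ and any $p\in(1/2,1)$, there are $a,C>0$ such that*
$$E\exp\{a(\|\mathbf D_n\|_U+w_s|\mathbf D_n|)\}\le C\qquad\text{for all }n\text{ and all }w_s\in[0,1].$$
*The bound on $\|\mathbf D_n\|_U$ also holds for $w_s=0+$.*

The margins are thus balanced uniformly in $w_s$, and $\mathbf D_n=O_p(\min(n,1/w_s))$. This order is attained.

**Theorem 3.4.** *For every $p\in(1/2,1)$ there is a covariate distribution for which the following hold, with $w_o=0$ and all $w_{m,i}=1$.*

*(i) Under $w_s=0+$, there are $\lambda>0$ and $k\in\{-1,1\}^m$ such that $\mathbf D_n/n$ converges almost surely to $\lambda k$ or to $-\lambda k$, each with probability $1/2$.*

*(ii) There is $c>0$ such that, as $n\to\infty$ and $w_s\downarrow0$ in any manner,*
$$P\Big(\min_r|D_n(r)|\ge c\min(n,1/w_s)\Big)\to1.$$

*(iii) Under $w_s=0$, $\mathbf D_n=O_p(\sqrt n)$.*

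**Corollary 3.1.** *In this trial let the $j$th response be $\theta T_j+k_{Z_j}+\epsilon_j$. Here $T_j$ indicates treatment 1, and the $\epsilon_j$ are i.i.d., centered, square integrable and independent of the strata and assignments. The difference in means is $\sqrt n$-consistent for $\theta$ under minimization. Under the tie-breaking procedure it converges almost surely to $\theta\pm2\lambda m$.*

**Remark 3.2.** Theorem 3.2 applies to the distribution in Theorem 3.4. For that distribution, strengthening the coin turns bounded imbalances into linearly growing ones. It also follows that $p^*$ cannot be chosen independently of the covariates.

**Remark 3.3.** The linear growth differs from the shift found by Liu, Hu and Ma (2025), which is caused by unequal allocation. Here the design is symmetric in the two treatments and $E\mathbf D_n=0$. The direction of growth is decided by chance during the trial.

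The proofs use two tools of Hu and Zhang (2020): the imbalance measure as a test function, and Poisson's equation for minimization. Theorem 3.1 also uses the basic coupling of attractive particle systems [Liggett (1985)]. For Theorem 3.2 we show that the matrix of long-run responses to tie-breaking is positive on the relevant vectors. We do so by differencing Poisson's equation, in the manner of Bochner's identity, and then take a fluid limit as in Dai (1995).

## 4. An example with linear growth

Let $J$ be a large multiple of 20. There are eight *core* strata $0,\ldots,7$ and $J$ pairs of *satellite* strata $j^+,j^-$. Put $k_r=(-1)^r$ on the core and $k_{j^\pm}=\mp1$.

Let $B$ be one of the sets $\{0,1,2,3\}$ and $\{0,4,5,6,7\}$. The proof shows that at least one of them works. For $j=1,\ldots,J$, obtain $\xi^j\in\{-1,1\}^8$ from $(k_0,\ldots,k_7)$ by reversing three signs in $B$, using each three-element subset of $B$ equally often. Then
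$$\sum_{r=0}^7k_r\xi_r^j=2,\qquad \bar\xi_r:=\frac1J\sum_j\xi^j_r=\begin{cases}(1-6/|B|)\,k_r,&r\in B,\\ k_r,&r\notin B.\end{cases}\tag{4.1}$$

Table 1 lists the covariates. In addition to the levels shown, each pair $\{j^+,j^-\}$ forms a level of its own in every covariate except marker $j$.

*Table 1. Covariates of the example, with each level given as a set of strata*

| Covariate | Weight | Levels that contain core strata |
|---|---|---|
| First factor | $J^3$ | $\{0,1\},\{2,3\},\{4,5\},\{6,7\}$ |
| Second factor | $J^3$ | $\{1,2\},\{3,4\},\{5,6\},\{7,0\}$ |
| Center | $J^2$ | $\{0,\ldots,7\}$ |
| Marker $j$, $1\le j\le J$ | $1$ | $\{r:\xi_r^j=1\}\cup\{j^+\}$ and $\{r:\xi_r^j=-1\}\cup\{j^-\}$ |

Replacing a covariate of weight $w$ by $w$ copies of weight 1 leaves $U$ unchanged, so the weights can be made equal. All margins of $x$ vanish exactly when $x$ is a multiple of $k$, so $\mathcal N=\mathbb Rk$. The satellites will be frequent, the strata $1,\ldots,7$ rare, and stratum $0$ rarer still.

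Informally, the mechanism is as follows. Suppose $\mathbf D_n$ is close to a large positive multiple of $k$. Tie-breaking in the pair $j^\pm$ displaces the two listed margins of marker $j$ by $\pm1/2$ on average. When the heavier covariates are tied, marker $j$ therefore votes for the sign $s_r=\xi^j_r$ in core stratum $r$. Each marker votes for the balancing sign $k_r$ in five of the eight core strata. Yet by (4.1) the majority votes against balance throughout $B$.

This is the pattern of Anscombe's (1976) voting paradox. The resulting motion against the applied force is analogous to absolute negative mobility in physics [Eichhorn, Reimann and Hänggi (2002)].

## 5. Conclusion

In the settings of Theorems 3.1 and 3.2, within-stratum balance can be obtained without ever reversing a preference of minimization and without tuning $w_s$. Theorem 3.4 shows that there is no such guarantee in general, and that positive recurrence for each $w_s>0$ can conceal linear growth over a number of patients of order $1/w_s$.

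The example has many strongly dependent covariates, most combinations of levels are empty, and we give no numerical lower bound for $\lambda$. It is not evidence that the failure is common in practice. We do not know whether it can occur with two covariates or with independent covariates. Our $p^*$ is also not explicit, so it remains open which larger designs are stable at a customary value such as $p=0.85$.

## 6. Proofs

### 6.1. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. We write $y=Ux$ and regard functions of $y$ as functions of $x$. Put $\tau_vf(x)=f(x+v)$, and
$$\partial_r=\tau_{e_r}-1,\qquad \nabla_r=\tfrac12(\tau_{e_r}-\tau_{-e_r}),\qquad \mathcal A=\tfrac12\sum_rp_r(\tau_{e_r}+\tau_{-e_r}-2).$$
Each design moves from $x$ to $x\pm e_r$ with probability $p_r(1\mp\beta s_r)/2$, so it is irreducible. Its one-step drift operator is $\mathcal G=\mathcal A-\beta\sum_rp_rs_r\nabla_r$. This is also the generator of the chain $X_t$ run at the times of a unit Poisson process, which has the same stationary laws. We put $Y_t=UX_t$. The *unbiased walk* is the chain with generator $\mathcal A$.

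For a symmetric matrix $Q$ and real numbers $u,\varepsilon$,
$$\mathcal G(x^\top Qx)=\sum_rp_r\{Q_{rr}-2\beta s_r(Qx)_r\},\qquad u\operatorname{sgn}(u+\varepsilon)\ge|u|-2|\varepsilon|.\tag{6.1}$$

We use two published results.

**(H1)** [Hajek (1982)]. Let $W_n$ be adapted, with $W_0$ constant. Suppose $E(e^{b|W_{n+1}-W_n|}\mid\mathcal F_n)\le C$ for some $b>0$, and $E(W_{n+1}-W_n\mid\mathcal F_n)\le-c$ on $\{W_n>R\}$. Then $\limsup_nEe^{aW_n}\le C'e^{aR}$, where $a,C'>0$ depend only on $b,c,C$. If $W$ is a function of an irreducible chain and has finite sublevel sets, it follows that the chain is positive recurrent and its stationary law satisfies the same bound.

**(H2)** [Hairer and Mattingly (2011)]. Let $P$ be a Markov kernel and $\Omega\ge1$, with $P\Omega\le\gamma\Omega+C$ and $\gamma<1$. Suppose $P(y,\cdot)\ge c\nu$ on $\{\Omega\le R\}$, for a probability measure $\nu$ and some $R>2C/(1-\gamma)$. Then the invariant law $\pi$ satisfies $|P^nf-\pi(f)|\le C'e^{-c'n}\Omega$ whenever $|f|\le\Omega$. The constants depend only on $\gamma,C,c,R$.

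Suppose a design has a stationary law $\mu$ with $\mu(e^{a|x|})\le C$. Half the mass then lies in a fixed ball, and each move has probability at least $(1-p)\min_rp_r$, so $\mu(0)\ge c$. Since $\mu(0)P(\mathbf D_n=x)\le\mu(x)$,
$$\sup_nEe^{a|\mathbf D_n|}\le C/c.\tag{6.2}$$

**Lemma 6.1.** *Let $\omega=(1+\beta^2x^\top Ux)^{1/2}$. Suppose $s_r=\operatorname{sgn}y_r$ whenever $y_r\ne0$. There is $a_0>0$ such that, for $0<a\le a_0$,*
$$\mathcal Ge^{a\omega}\le\beta^2(C_a-c_ae^{a\omega}).$$
*The constants depend neither on $\beta$ nor on the treatment of ties.*

*Proof.* We have $\beta\sum_rp_r|y_r|\ge c\beta\|x\|_U\ge c(\omega-1)$. By (6.1) and concavity of the square root, $\mathcal G\omega\le\beta^2(C/\omega-c)$. The jumps of $\omega$ are at most $C\beta$. Hence $\mathcal Ge^{a\omega}\le a\beta^2e^{a\omega}(C/\omega-c+Ca)$, which gives the claim for small $a$. ∎

Fix $\Omega=e^{a_0\omega/2}$. The lemma gives $E_x\Omega(X_t)^2\le C\Omega(x)^2$ for all $t$. Also $\tau_v\Omega\le e^{C\beta|v|}\Omega$.

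For $\sigma\in\{-1,0,1\}^m$, the *$\sigma$-chain* uses $s_r=\operatorname{sgn}y_r$ if $y_r\ne0$, and $s_r=\sigma_r$ at a tie. Since $\mathcal N$ is spanned by integer vectors, $U\mathbb Z^m$ is a lattice, and $Y_t$ is an irreducible Markov chain on it. By Lemma 6.1 this chain is geometrically ergodic, with a stationary law $\pi^\sigma$ satisfying $\pi^\sigma(\Omega^2)\le C$. The ergodic theorem gives
$$X_t/t\to v(\sigma)\in\mathcal N,\qquad v_r(\sigma)=-\beta p_r\pi^\sigma(s_r),\tag{6.3}$$
almost surely and in $L^1$. The same holds in discrete time.

Minimization is the case $\sigma=0$. Write $\mathcal L$ for its generator and $\pi=\pi^0$. Its drift $b(y)=(-\beta p_r\operatorname{sgn}y_r)_r$ has $\pi$-mean zero by symmetry. We may therefore define
$$h(y)=\int_0^\infty E_yb(Y_t)\,dt,\qquad M(x)=x+h(Ux)=\lim_{t\to\infty}E_xX_t.$$
For fixed $\beta$ we have $|h|\le C\Omega$. The function $M$ is odd, $\mathcal LM=0$, and $M(x+k)=M(x)+k$ for integer $k\in\mathcal N$.

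### 6.2. Proof of Theorem 3.1

Reverse the signs of the coordinates $(1,2)$ and $(2,1)$. The transition rules keep their form, now with
$$y_r=w_{m,1}(x_r-x_{r'})+w_{m,2}(x_r-x_{r''}),$$
where $r'$ and $r''$ are the strata sharing a level with $r$. The null space becomes $\mathbb R\mathbf 1$.

Couple all chains as follows. For each $r$ and each direction $\pm$, take a Poisson clock of rate $p_r$ with uniform marks. At a ring, a chain moves by $\pm e_r$ if the mark is below $(1\mp\beta s_r)/2$. An order $x\le x'$ can be broken only at a coordinate with $x_r=x_r'$. There $y_r\ge y_r'$, and the order is preserved if $s_r\ge s_r'$. Two copies of minimization therefore stay ordered, so the first coordinate $M_1$ of $M$ is nondecreasing in $x$.

Write $v(\mathbf 1)=\lambda\mathbf 1$, and let $\mathcal G$ be the generator of the $\mathbf 1$-chain. Since $\pi^{\mathbf 1}(\mathcal Gh)=0$,
$$\lambda=\pi^{\mathbf 1}(\mathcal GM_1)=-\beta\sum_rp_r\,\pi^{\mathbf 1}\big(1\{y_r=0\}\nabla_rM_1\big)\le0.$$
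Suppose $\lambda=0$. Then $M_1(e_r)=M_1(0)$ for every $r$. For coupled copies of minimization started at $e_r$ and $0$, the difference of the values of $M_1$ is a nonnegative martingale started at zero, so it vanishes. Marks below $(1-\beta)/2$ move both copies, so the pair can reach $(x+e_r,x)$ for every $x$. Thus $M_1$ is constant, contradicting $M_1(x+\mathbf 1)=M_1(x)+1$. Hence $\lambda<0$.

Now let $X$ be the design with $w_s>0$ or $w_s=0+$, started at $x$, and put $H=\|x\|_\infty$. Let $\hat X$ and $\check X$ be the $\mathbf 1$-chain and the $(-\mathbf 1)$-chain started at $0$. While fewer than $H$ clocks have rung,
$$\check X_t-H\mathbf 1\le X_t\le\hat X_t+H\mathbf 1.$$
Indeed, a coordinate that attains the upper bound is positive and has $y_r\ge\hat y_r$. If $\hat s_r=1$, then $\hat y_r\ge0$ and so $s_r=1$. Otherwise $\hat s_r=-1$. In both cases $s_r\ge\hat s_r$. The lower bound is symmetric.

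By (6.3), $t^{-1}E\max_r\max(\hat X_{t,r},-\check X_{t,r})\to\lambda$. Choose $t$ so that this expectation, without the factor $t^{-1}$, is at most $-2$. The event of $H$ or more rings contributes $o(1)$ as $H\to\infty$. So there is $R$, independent of $w_s$, such that $E_x\|X_t\|_\infty-\|x\|_\infty\le-1$ when $\|x\|_\infty>R$. The increments have Poisson tails, and (H1) and (6.2) complete the proof. ∎

### 6.3. Proof of Theorem 3.2

If $\mathcal N=\{0\}$, Lemma 6.1 suffices. Otherwise let $\Pi$ be the orthogonal projection onto $\mathcal N$. We take $\beta$ small. Until the last paragraph of the proof, $c$ and $C$ do not depend on $\beta$.

Let $g_r$ be the greatest common divisor of row $r$ of $U$, so that $y_r$ ranges over $g_r\mathbb Z$. Put
$$\Lambda_r=2\beta p_rg_r^{-1}1\{y_r=0\},\qquad z_r(x)=\tfrac12g_r\operatorname{sgn}x_r,\qquad F_r=\Lambda_r\nabla_rM.$$
The tie-breaking procedure has generator $\mathcal L^+=\mathcal L-\sum_rz_r\Lambda_r\nabla_r$, and so $\mathcal L^+M=-\sum_rz_rF_r$. Each $F_r$ is an even function of $y$. The *response matrix* $K$ has columns $\pi(F_r)$.

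**Step 1: mixing of minimization.** Let $t=\beta^{-2}$. We claim that, for fixed $R$,
$$P_x(X_t=x')\ge c_R\beta^m\qquad\text{if }|x-x'|\le R/\beta.\tag{6.4}$$
Relative to the unbiased walk, the path has density $L=\prod_i(1-\beta\epsilon_is_{(i)})$. Here $\epsilon_i$ is the direction of the $i$th jump, and $s_{(i)}$ is the sign used for it.

Under the unbiased walk, the numbers $n_r^\pm$ of jumps $\pm e_r$ are independent Poisson variables with means $p_rt/2$. By the local limit theorem, with probability at least $c\beta^m$ they are all at most $t$ and lead to $x'$. Given such counts, the jump times are independent and uniform. The jumps of each type then have intensity equal to their remaining number divided by the remaining time. Also $E|X_{t,r}-X_{u,r}|\le C\sqrt{t-u}$. Hence, conditionally,
$$E\sum_i\epsilon_is_{(i)}=\sum_r\int_0^t\frac{E\{s_r(X_u)(X_{t,r}-X_{u,r})\}}{t-u}\,du\le C/\beta.$$
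Since $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$, the conditional mean of $\log L$ is at least $-C$. Jensen's inequality gives (6.4).

Every lattice point $y$ equals $Ux$ for an integer $x$ with $|x|\le C|y|$. So (6.4) and Lemma 6.1 allow us to apply (H2) to $Y$ sampled at multiples of $\beta^{-2}$. We take for $\nu$ the image of the uniform law on the integer points of $\{|x|\le1/\beta\}$. This gives
$$|E_yf(Y_t)-\pi(f)|\le Ce^{-c\beta^2t}\,\Omega(y)\quad(|f|\le\Omega,\ t\ge0),\qquad |h|\le C\Omega/\beta.\tag{6.5}$$
Moreover $\pi\ge c\nu$. Counting integer points on a rational hyperplane, we obtain, for fixed $\eta\in(0,1]$,
$$\pi\{Ux:\ x\in\mathbb Z^m,\ |x|\le\eta/\beta,\ (Ux)_r=0\}\ge c_\eta\beta.\tag{6.6}$$

**Step 2: smoothness of $h$ and $\pi$.** Put $[f]_r=\sup_j\sum_{y:y_r=j}|f(y)|\Omega(y)^2$. We claim that, for integer $v$ with $|v|\le1/\beta$,
$$|\partial_\ell h|\le C\Omega,\qquad |(\tau_v-1)\partial_\ell h|\le C(\beta|v|)^{1/2}\Omega,\tag{6.7}$$
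$$[\pi]_r\le C\beta,\qquad[\partial_\ell\pi]_r\le C\beta^{3/2}.\tag{6.8}$$

For a kernel $q$ on $\mathbb Z^m$, let $\|q\|_*=\sum_v|q(v)|e^{C_0\beta|v|}$. If $C_0$ is large, convolution with $q$ multiplies each of the norms $\sup|f|/\Omega$ and $[f]_r$ by at most $\|q\|_*$.

Let $q_t$ be the law of the unbiased walk started at $0$. Then $\|q_t\|_*\le Ce^{C\beta^2t}$. The Poisson identity
$$q_t(v-e_r)-q_t(v)=E\{(2n_r^+/(p_rt)-1);\,X_t=v\}$$
and the Cauchy–Schwarz inequality give $\|\partial_rq_t\|_*\le Ct^{-1/2}e^{C\beta^2t}$. Since $q_t=q_{t/2}*q_{t/2}$,
$$\|(\tau_v-1)\partial_rq_t\|_*\le C\min(t^{-1/2},|v|/t)\,e^{C\beta^2t}\le C|v|^{1/2}t^{-3/4}e^{C\beta^2t}.$$
Let $\kappa=A^2\beta^2$, with $A$ a large constant, and let $\mathcal R=\int_0^\infty e^{-\kappa t}q_t\,dt$ be the kernel of $(\kappa-\mathcal A)^{-1}$. Integrating, we get, with $C$ independent of $A$,
$$\|\partial_r\mathcal R\|_*\le\frac C{A\beta},\qquad\|(\tau_v-1)\partial_r\mathcal R\|_*\le C\Big(\frac{|v|}\beta\Big)^{1/2},\qquad\sup_j\sum_{(Uv)_r=j}\mathcal R(v)e^{C_0\beta|v|}\le\frac C{A\beta}.$$
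The third bound follows from the first. Each line parallel to $e_r$ meets the hyperplane once, and $\mathcal R(v)$ is at most the variation of $\mathcal R$ along the half-line leading from $v$ away from the origin.

The equations $\mathcal LM=0$ and $\pi\mathcal L=0$ can be written as
$$h=\mathcal R*\Big\{\kappa h-\beta\sum_\ell p_\ell\operatorname{sgn}(y_\ell)(e_\ell+\nabla_\ell h)\Big\},\qquad \pi=\kappa\mathcal R*\pi+\beta\sum_\ell p_\ell\nabla_\ell\mathcal R*(\pi\operatorname{sgn}y_\ell).$$
By the first equation and (6.5), the finite number $\Gamma=\max_\ell\sup|\partial_\ell h|/\Omega$ satisfies $\Gamma\le CA+C(1+\Gamma)/A$. By the second, $[\pi]_r\le CA\beta+C[\pi]_r/A$. Fixing $A$ large proves the first bounds in (6.7) and (6.8).

The expression in braces is now $O(\beta\Omega)$, which gives the second bound in (6.7). Differencing the equation for $\pi$ gives $[\partial_\ell\pi]_r\le C(\beta+\beta^{1/2})[\pi]_r$, which completes (6.8).

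For integer $k\in\mathcal N$, telescope the identity $h(x+k)-h(x)=0$ and use (6.7). This yields
$$\Big|\sum_\ell k_\ell\,\partial_\ell h\Big|\le C_k\beta^{1/2}\Omega.\tag{6.9}$$

**Step 3: positivity of the response.** We claim that
$$z^\top Kz\ge c_0\beta^2\qquad\text{if }|z_r|\le g_r/2\text{ for all }r\text{ and }|\Pi z|\ge1/2.\tag{6.10}$$
Let $f=z^\top M$, $\alpha=(\partial_\ell f)_\ell$ and $\gamma=U^+(\alpha-z)$, where $U^+$ is the Moore–Penrose inverse. Both $\alpha$ and $\gamma$ are functions of $y$. By (6.9),
$$\Pi\alpha=\Pi z+O(\beta^{1/2}\Omega),\qquad U\gamma=\alpha-z+O(\beta^{1/2}\Omega).\tag{6.11}$$
Subtracting the equation $\mathcal Lf=0$ at $x$ from the same equation at $x+e_\ell$ gives
$$\mathcal L\alpha_\ell=\beta\sum_rp_r\,\psi_{r\ell}(y_r)\,\tau_{e_\ell}\nabla_rf,\qquad\psi_{r\ell}(j)=\operatorname{sgn}(j+U_{r\ell})-\operatorname{sgn}j.$$
The function $\psi_{r\ell}$ has bounded support, and $\sum_{j\in g_r\mathbb Z}\psi_{r\ell}(j)=2U_{r\ell}/g_r$. For each $j\in g_r\mathbb Z$ in its support, a fixed lattice translation takes $\{y_r=j\}$ to $\{y_r=0\}$. So (6.7) and (6.8) imply
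$$\pi\big(1\{y_r=j\}\,\gamma_\ell\,\tau_{e_\ell}\nabla_rf\big)=\pi\big(1\{y_r=0\}\,\gamma_\ell\,\alpha_r\big)+O(\beta^{3/2}).$$

The function $\Psi=\frac12(\alpha-z)^\top U^+(\alpha-z)$ is $\pi$-integrable and convex in $\alpha$. Therefore
$$0=\pi(\mathcal L\Psi)\ge\pi(\gamma^\top\mathcal L\alpha)=\sum_r\pi\{\Lambda_r\alpha_r(U\gamma)_r\}+O(\beta^{5/2}).$$
We have $\pi(\Lambda_r\Omega^2)\le C\beta^2$ and $\nabla_rf=\alpha_r+O(\beta^{1/2}\Omega)$. Inserting (6.11), we obtain
$$z^\top Kz=\sum_r\pi(\Lambda_rz_r\nabla_rf)\ge\sum_r\pi(\Lambda_r\alpha_r^2)-C\beta^{5/2}.$$
By (6.11), $|\alpha(0)|\ge1/4$. By (6.7), there is a fixed $\eta>0$ such that some coordinate satisfies $|\alpha_r(x)|\ge c$ for all $|x|\le\eta/\beta$. Now (6.6) shows that the last sum is at least $c\beta^2$. This proves (6.10).

**Step 4: averaging.** Call $r$ *active* if $k_r\ne0$ for some $k\in\mathcal N$. Put $\tilde z_r=z_r$ for active $r$, and $\tilde z_r=0$ otherwise. Run the tie-breaking procedure from an integer point $x\in\mathcal N$. Then
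$$M(X_t)=x-K\int_0^t\tilde z(X_u)\,du-\mathcal E_t+\text{a martingale},\tag{6.12}$$
where the martingale has second moment $O(t)$ and
$$\mathcal E_t=\sum_r\int_0^t\{z_rF_r-\tilde z_r\pi(F_r)\}(X_u)\,du.$$
Divide time into blocks of length $\Delta=T\beta^{-2}$, where $T=\lceil\beta^{-1/2}\rceil$. We claim that, uniformly in $x$, as $N\to\infty$,
$$E\sum_{0\le i\le N/\Delta}|\mathcal E_{(i+1)\Delta}-\mathcal E_{i\Delta}|\le C\beta^{17/8}N+o(N).\tag{6.13}$$

Under the unbiased walk, $P(Y_{t,r}=0)\le Ct^{-1/2}$ from any start. By the Markov property, $\beta\int_0^{\beta^{-2}}1\{Y_{t,r}=0\}\,dt$ has bounded moments of every order. So does $\sup_{t\le\beta^{-2}}\Omega(X_t)/\Omega(X_0)$. On this time interval both procedures have densities with second moment at most $e$. By the Cauchy–Schwarz inequality, under either procedure and from any start $x'$,
$$E_{x'}\Big(\int_0^{\beta^{-2}}(\Lambda_r\Omega)(X_t)\,dt\Big)^2\le C\Omega(x')^2.\tag{6.14}$$
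The same holds with $\Omega$ replaced by 1.

Let $F$ be a function of $y$ with $\pi(F)=0$ and $|F|\le C(\Lambda_r\Omega+\beta^2)$. Put $S=\int_0^\Delta F(Y_t)\,dt$. By (6.14), $\int_0^\Delta|F(Y_t)|\,dt$ has $L^2$ norm at most $CT\Omega(x')$ under either procedure. Split $S$ into $T$ consecutive integrals $S_i$ of equal length. Under minimization, (6.5) and (6.14) give $|E S_i^\top S_j|\le Ce^{-c|i-j|}\Omega(x')^2$, and so $E|S|^2\le CT\Omega(x')^2$.

The two procedures differ only at ties, where relative entropy accrues at rate $O(\beta^2)$. The expected time at ties in a block is $O(T/\beta)$. By Pinsker's inequality, their laws on a block are within $C(\beta T)^{1/2}\le C\beta^{1/4}$ in total variation. Couple them maximally and apply the Cauchy–Schwarz inequality on the event that they differ. Under tie-breaking we get
$$E_{x'}|S|\le C(\sqrt T+T\beta^{1/8})\Omega(x')\le CT\beta^{1/8}\Omega(x').\tag{6.15}$$

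If $r$ is not active, then $x_r$ is a linear function of $y$. So $F=z_rF_r$ is an odd function of $y$, and (6.15) applies to it. If $r$ is active, then $z_r$ is constant on each block in which $X_{t,r}$ avoids zero. On those blocks we use (6.15) with $F=F_r-\pi(F_r)$.

It remains to show that the expected fraction of blocks in which an active coordinate visits zero is at most $C\beta^{1/4}+o(1)$. By the Cauchy–Schwarz inequality, those blocks then also contribute at most the right side of (6.13).

Let $H=\beta^{-7/4}$ and $\phi(u)=(H^2+u^2)^{1/2}$. Since $\mathcal LM_r=0$, convexity gives $\mathcal L\phi(M_r)\ge0$ everywhere. Consider the set $\mathcal B=\{|x_r|\le H,\ \Omega\le\beta^{-1/4}\}$. On $\mathcal B$, both $M_r$ and its jumps are $O(H)$. By (6.9), $\sum_\ell k_\ell\partial_\ell M_r=k_r+O(\beta^{1/4})$ there, for an integer $k\in\mathcal N$ with $k_r\ne0$. So some jump of $M_r$ has size at least $c$, and $\mathcal L\phi(M_r)\ge c/H$ on $\mathcal B$.

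Next, $|(\mathcal L^+-\mathcal L)\phi(M_r)|$ and $|\mathcal L^+M|$ are at most $C\sum_\ell\Lambda_\ell\Omega$. By (6.14), $E|M(X_N)-M(x)|\le C\beta^2N+o(N)$. Since $\phi$ is 1-Lipschitz, Dynkin's formula gives
$$\frac cH\,E\int_0^N1\{X_t\in\mathcal B\}\,dt\le C\beta^2N+o(N).$$
Also $P(\Omega(X_t)>\beta^{-1/4})\le C\beta^{1/4}$. The expected time in $[0,N]$ with $|X_{t,r}|\le H$ is therefore at most $C\beta^{1/4}N+o(N)$.

Finally, $\beta\Delta+\sqrt\Delta=o(H)$ as $\beta\to0$. So after a visit to zero the coordinate stays in $[-H,H]$ for a time $\Delta$ with probability at least $1/2$. Apply this at the first visit in each block, and note that each instant is counted at most twice. This gives the required bound on the fraction of blocks, and proves (6.13).

**Step 5: the drift condition.** Put $V(x)=\frac12\sum_{r\text{ active}}g_r|x_r|$, which is a norm on $\mathcal N$. Take any integer starting points $x^N\in\mathcal N$ with $|x^N|\ge N^2$, and let $N\to\infty$. Along a subsequence, $x^N/|x^N|\to\hat x\in\mathcal N$ and $x_r^N/N\to u_r\in[-\infty,\infty]$. Along a further subsequence, the processes
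$$\frac{X_{Nt}-x^N}N,\qquad\frac1N\int_0^{Nt}\tilde z(X_u)\,du,\qquad0\le t\le1,$$
converge jointly in law to Lipschitz paths $\chi$ and $\Sigma$. By (6.12), (6.13) and Fatou's lemma applied to finite partitions, the total variation of $\chi+K\Sigma$ has expectation at most $C\beta^{17/8}$.

For active $r$ and almost every $t$, we have $\dot\Sigma_r=\frac12g_r\operatorname{sgn}(u_r+\chi_r)$ where $u_r+\chi_r\ne0$, and $\dot\chi_r=0$ elsewhere. Hence $\{V(X_N)-V(x^N)\}/N$ converges in law to $\int_0^1\dot\Sigma^\top\dot\chi\,dt$.

If $\hat x_r\ne0$, then $u_r$ is infinite with the sign of $\hat x_r$. Thus $|\Pi\dot\Sigma|\ge\dot\Sigma^\top\hat x=V(\hat x)\ge1/2$, and (6.10) applies to $z=\dot\Sigma$. The scaled increments of $V$ are uniformly integrable, so
$$\limsup_N\frac{EV(X_N)-V(x^N)}N\le-c_0\beta^2+C\beta^{17/8}.$$
The right side is negative for all sufficiently small $\beta$.

Fix such a $\beta$. Let $\theta$ be the first time $t\ge N$ with $Y_t=0$. By Lemma 6.1 and irreducibility, $\theta-N$ has an exponential tail, uniformly in $N$ and in the start $x\in\mathcal N$. For a large fixed $N$ we therefore have $E_xV(X_\theta)-V(x)\le-1$ for all integer $x\in\mathcal N$ with $|x|\ge N^2$. The number of jumps before $\theta$ also has an exponential tail.

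By (H1), the chain $x\mapsto X_\theta$ on $\mathcal N\cap\mathbb Z^m$ has a stationary law with an exponential moment. Starting from this law, the normalized expected occupation measure of $X$ on $[0,\theta)$ is stationary for $X$ and also has an exponential moment. Now (6.2) completes the proof. ∎

### 6.4. Proof of Theorem 3.3

Lemma 6.1 covers $w_s=0$ and $w_s=0+$. For $\varepsilon=w_s\in(0,1]$, put
$$\delta=y+\varepsilon x,\qquad V=x^\top\delta,\qquad W=(1+\varepsilon V)^{1/2}.$$
Then $\varepsilon V\le|\delta|^2\le CV$ and $\varepsilon|x|\le W$. The jumps of $W$ are at most $C\varepsilon(1+|\delta|)/W\le C$. By (6.1) and concavity, $\mathcal GW\le\varepsilon(C-c|\delta|)/W$. Since $|\delta|\ge W-1$, for small $a$ independent of $\varepsilon$ we obtain
$$\mathcal Ge^{aW}\le a\varepsilon e^{aW}(C-c|\delta|)/W\le\varepsilon(C-ce^{aW}).$$
Hence $Ee^{aW(\mathbf D_n)}\le C$ for all $n$ and $\varepsilon$.

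Next, (6.1) gives $s_ry_r\ge|y_r|-2W$. So $\mathcal G\omega\le-c$ on $\{\omega\ge C_1W\}$ for a large constant $C_1$. For small $a'\le a/C_1$ this implies $\mathcal Ge^{a'\omega}\le-ce^{a'\omega}+Ce^{aW}$. Thus $Ee^{a'\omega(\mathbf D_n)}\le C$ as well. The Cauchy–Schwarz inequality combines the two bounds. ∎

### 6.5. Proofs of Theorem 3.4 and Corollary 3.1

We use the example of Section 4 and first study its $k$-chain, for which $s_r=\operatorname{sgn}(y_r+k_r/2)$. By (6.3), $v(k)=\lambda k$ with $\lambda=-\beta p_0\pi^k(s_0)$. We shall choose the parameters so that $\pi^k(s_0)<0$.

We identify states modulo $\mathbb Zk$ with their representatives satisfying $x_0=0$. Let $A_j^\pm$ be the margins of marker $j$ on the levels containing $j^\pm$. Put
$$d=\sum_{r=0}^7x_r,\qquad O_j=x_{j^+}+x_{j^-},\qquad G_j=A_j^+-A_j^--1,\qquad w=2J^3+J^2+J-1.$$
Then $A_j^++A_j^-=O_j+d$ and $y_{j^\pm}=wO_j+A_j^\pm$. Therefore
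$$s_{j^\pm}=\operatorname{sgn}\{(2w+1)O_j+d\pm G_j\},\tag{6.16}$$
where the argument is always odd. For a core stratum, with indices modulo 8,
$$y_r=J^3(x_{r-1}+2x_r+x_{r+1})+J^2d+\zeta_r,\qquad\zeta_r=\tfrac12\sum_j\{O_j+d+\xi_r^j(G_j+1)\}.\tag{6.17}$$

We need one consequence of (6.1). Consider a set of coordinates of a stationary chain with finite first moments, and suppose their signs are $s_r=\operatorname{sgn}\{(Qx)_r+\varepsilon_r\}$, where $Q$ is a symmetric matrix on these coordinates. An integrable increment of a stationary sequence has mean zero. Summing over these coordinates, we get
$$\sum_rp_rE|(Qx)_r|\le\sum_rp_r\{Q_{rr}/(2\beta)+2E|\varepsilon_r|\}.\tag{6.18}$$

**Step 1: one satellite pair.** Hold the core fixed, and update $j^+$ or $j^-$ with probability $1/2$ each. Then $(O,G)=(O_j,G_j)$ moves by $\pm(1,1)$ or $\pm(1,-1)$. We claim that it has a stationary law with
$$E(O^2+G^2)\le C(1+d^2),\qquad EO=EG=0\ \text{ if }d=0,\tag{6.19}$$
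where $C$ depends only on $\beta$.

Write $u=(2w+1)O+d=(2w+1)O'+d'$, where $O'-O$ is an integer constant and $|d'|\le w$. Then $|d'|\le|d|$ and $|O'-O|\le|d|$. Put $L=4/\beta^2$ and
$$V=(G^2+L^2)^{1/2}+\beta|O'|/4.$$

- If $|u|>|G|$ and $O'\ne0$, then by (6.16) $G$ has no drift and $|O'|$ has drift $-\beta$. The drift of $V$ is at most $1/(2L)-\beta^2/4=-\beta^2/8$.
- If $|u|<|G|$ and $|G|\ge L$, then $G$ has drift $-\beta\operatorname{sgn}G$. The drift of $V$ is at most $-\beta/\sqrt2+\beta^2/8+\beta/4\le-\beta^2/8$.
- In the remaining cases, either $O'=0$ and $|G|<|d|$, or $|O'|\le|u|<|G|<L$. Thus $V\le C+|d|$.

The moment bound follows from (H1). If $d=0$, the chain is invariant under $(O,G)\mapsto(-O,-G)$, which gives the means.

**Step 2: fast satellites.** For now set $p_0=0$. Give probability $\rho/7$ to each of the strata $1,\ldots,7$, and $(1-\rho)/(2J)$ to each satellite. The restriction of $U$ to these strata is positive definite, so the chain has a stationary law $\pi_{J,\rho}$ by Lemma 6.1.

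Fix $J$ and let $\rho\to0$. By (6.18) with $Q=U$, the satellite scores $y_{\rm sat}$ have bounded first moments. The vector of core scores equals $Qx_{\rm core}$ plus a linear function of $y_{\rm sat}$, where $Q$ is a positive definite Schur complement of $U$. Apply (6.18) to the seven core coordinates with this $Q$. The factor $\rho/7$ cancels, so $E|x_{\rm core}|$ is bounded. Since $(x_{\rm core},y_{\rm sat})$ determines $x$ linearly, the laws are tight. Let $\pi_J$ be a subsequential limit. It has finite first moments by Fatou's lemma.

Write the generator as $(1-\rho)\mathcal G_{\rm sat}+\rho\mathcal G_{\rm core}$. In the limit, $\pi_J(\mathcal G_{\rm sat}f)=0$ for every bounded $f$. Under $\pi_J$, the satellite pairs are therefore conditionally independent given the core, with the laws of Step 1.

For bounded $f$ depending only on the core, $\pi_{J,\rho}(\mathcal G_{\rm core}f)=0$, and this also passes to the limit. So the core marginal $\mu_J$ of $\pi_J$ is stationary for the chain on $\mathbb Z^7$ that picks $r$ uniformly and uses the averaged sign $\bar s_r=E(s_r\mid x_{\rm core})$.

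**Step 3: many markers.** By (6.17) and (6.19),
$$E(|\zeta_r|\mid x_{\rm core})\le CJ(1+|d|).$$
Apply (6.18) to $\mu_J$, redrawing the satellites from their conditional law at each step. Use the positive definite $7\times7$ matrix given by $(Qx)_r=x_{r-1}+2x_r+x_{r+1}$ with $x_0=0$, and $\varepsilon_r=J^{-3}(J^2d+\zeta_r+k_r/2)$. We get
$$\mu_J(|x|)\le C+C\{1+\mu_J(|x|)\}/J.$$
So the $\mu_J$ are tight as $J\to\infty$.

If $d=0$, then (6.19) and Chebyshev's inequality give $\zeta_r/J\to\bar\xi_r/2$ in conditional probability. Hence, for each fixed core state and each $r=0,\ldots,7$, the average $\bar s_r$ converges to the sign of the first nonzero entry of
$$(x_{r-1}+2x_r+x_{r+1},\ d,\ \bar\xi_r).$$
The chain on $\mathbb Z^7$ with these limiting signs is irreducible. By tightness it has a stationary law $\mu^B$, and $\mu_J\to\mu^B$.

Let $\varphi$ be the sign of the first nonzero entry of $(x_7+x_1,d)$, with $\varphi=0$ if both vanish. Since $\bar\xi_0<0$ for both choices of $B$,
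$$\pi_J(s_0)\to\mu^B(\varphi)-\mu^B\{\varphi=0\}.$$
By (4.1), changing $B$ reverses the signs of $\bar\xi_1,\ldots,\bar\xi_7$. So the two laws $\mu^B$ are images of one another under $x\mapsto-x$. As $\varphi$ is odd, $\mu^B(\varphi)\le0$ for at least one choice of $B$. For that choice the limit is at most $-\mu^B\{0\}<0$. We can therefore fix $B$, $J$ and $\rho$ with $\pi_{J,\rho}(s_0)<0$.

Now give stratum $0$ a probability $p_0>0$, and multiply the other probabilities by $1-p_0$. By (6.18) with $Q=U$, the scores of the other strata have bounded first moments as $p_0\to0$. These scores determine the state modulo $\mathbb Zk$. The stationary laws are thus tight and converge to $\pi_{J,\rho}$. For small $p_0$ we have $\pi^k(s_0)<0$, that is, $\lambda>0$.

**Step 4: growth of the imbalances.** We work in discrete time. On the orthant $\mathcal O=\{x:k_rx_r>0\text{ for all }r\}$, the tie-breaking procedure coincides with the $k$-chain. Under the $k$-chain, $\inf_{n,r}(k_rX_{n,r}-\lambda n/2)$ is almost surely finite by (6.3). Moreover, that chain commutes with translation by $k$.

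Start the tie-breaking procedure at $x+ik$, with $x$ fixed. With probability tending to one as $i\to\infty$, it then stays in $\mathcal O$, satisfies $\min_r|X_{n,r}|\ge\lambda n/2$ for all $n$, and has $X_n/n\to\lambda k$. The mirror statement holds as $i\to-\infty$.

The set $\mathcal C_R=\{\|x\|_U\le R\}$ consists of finitely many classes modulo $\mathbb Zk$. By the preceding paragraph and irreducibility, the probability that $X_n/n\to\pm\lambda k$ is bounded below over starting points in $\mathcal C_R$. For large $R$ this set is visited infinitely often, by Lemma 6.1. Lévy's zero–one law shows that the probability is one from every start. Symmetry between the treatments gives (i).

Treating the points of $\mathcal C_R$ with large $|i|$ as above, and the finitely many others individually, we also obtain
$$\inf_{x\in\mathcal C_R}P_x\Big(\min_r|X_{\ell,r}|\ge\lambda\ell/2\Big)\to1\qquad(\ell\to\infty).\tag{6.20}$$

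For (ii), let $\ell=\lfloor\min(n,1/w_s)/5\rfloor$ and condition on $x=\mathbf D_{n-\ell}$. By Theorem 3.3, $x\in\mathcal C_R$ with probability arbitrarily close to one for large $R$, uniformly in $n$ and $w_s$. On $\mathcal C_R$ the numbers $|x_r|$ differ from one another by at most a constant, because $|k_r|=1$.

If $\min_r|x_r|\ge2\ell$, then $\min_r|D_n(r)|\ge\ell$. Otherwise, for large $\ell$, all coordinates are at most $4\ell<1/w_s$ in absolute value during the next $\ell$ steps. By Remark 2.1 the design then follows (2.1), and (6.20) applies. This proves (ii).

Under minimization, $M(\mathbf D_n)$ is a martingale whose increments have bounded second moments, and $h(U\mathbf D_n)=O_p(1)$. This proves (iii). ∎

*Proof of Corollary 3.1.* Under both procedures the overall imbalance is $O_p(1)$ and almost surely $o(n)$. The difference in means therefore equals $\theta+2k^\top\mathbf D_n/n$ plus a remainder that is $O_p(n^{-1/2})$ and tends to zero almost surely. Apply parts (iii) and (i) of Theorem 3.4, with $k^\top k=m$. ∎
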